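\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\*#1{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\Ph}{\boldsymbol{\Phi}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Subquadratic NTK using Two-Factor Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A very wide network trained by gradient descent performs regression with its neural tangent kernel (NTK). The convergence theory assumes that the kernel matrix has a smallest eigenvalue $\lambda_0>0$. This assumption rules out low rank approximation, and known algorithms for high dimensional data take time at least quadratic in the number $n$ of input points. We break this barrier. For arbitrary unit inputs in $\R^d$ and ReLU networks of any fixed depth, we solve the regression to accuracy $\eps$ in time $n^{1.63}d\cdot\poly(1/(\lambda_0\eps))$. A variant is subquadratic in $n$ whenever $d\le n^{1-\Omega(1)}$, that is, whenever the input itself has subquadratic size. The same method solves ridge regression with the Gaussian or Laplace kernel in time $n^{1.63}d^{O(1)}/(\lambda\eps^2)$, where $\lambda\le1$ is the ridge parameter, with no assumption on the data or the bandwidth. The main tool is a spectral approximation of the kernel matrix by a short sum of entrywise products of two matrices, each of rank about $\sqrt n$.
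\end{abstract}

\section{Introduction}
Neural networks are commonly trained with far more parameters than examples, and gradient descent fits them well although the loss is not convex. The best understood explanation applies at large width. There the network behaves like a linear model, whose kernel is the \emph{neural tangent kernel} (NTK) of Jacot et al.\ \cite{jacot}.

Du et al.\ \cite{du} made this quantitative. If the $n\times n$ NTK matrix of the inputs has smallest eigenvalue $\lambda_0>0$, then a network of width polynomial in $n/\lambda_0$ is trained to zero loss at a linear rate. The polynomial is large, and so is the running time. Ailon and Shit \cite{ailonshit} asked whether the guarantees of the NTK really need such resources. They factor the first layer using Johnson--Lindenstrauss matrices and report that, for input dimension $d=\Theta(n)$, the cost of a gradient step drops from about $n^8$ to about $n^7$.

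One can do much better by solving the limiting kernel regression directly. This approach stops at $n^2$. The kernel matrix has $n^2$ entries. Any spectral approximation of it has full rank, so an explicit feature matrix has at least $n^2$ entries as well. The question is therefore whether an infinitely wide network can be trained in less time than it takes to write down its kernel.

We show that it can. Up to factors polynomial in the depth, in $1/\lambda_0$ and in $1/\eps$, the running time is
\[
 \min\left\{\,n^{1.63}\,d,\ \ n^{1.95}+n^{1.5+o(1)}\sqrt d\,\right\}\qquad(d\le n).
\]
In this time we approximate the regression coefficients and the training outputs at any given moment of the gradient flow, for worst case inputs and labels. We also approximate the predictions at $n$ test points, if the training and test points come from a common distribution (Theorems \ref{thm:main} and \ref{thm:large}). The method is not specific to the NTK. It gives a subquadratic algorithm for Gaussian kernel ridge regression on arbitrary point sets, with polynomial dependence on the dimension (Theorem \ref{thm:gauss}). To our knowledge no such algorithm was known for either problem, even with constant accuracy, constant regularization and $d=\log^2 n$.

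Our factorization uses about $n$ features, as it must, but never writes them down. They come in blocks $\*a(\*x)\otimes\*z(\*x)$, where both vectors have length about $\sqrt n$. A pass over the data then becomes a product of a $\sqrt n\times n$ matrix and an $n\times\sqrt n$ matrix, and fast matrix multiplication applies. The difficulty is to find accurate features of this form. We read a tensor product kernel one factor at a time and keep a subspace of dimension $\sqrt n$. The part that leaves the subspace at a given step has both rank and spectral norm about $\sqrt n$. Because its rank is small, we can store it exactly, and this gives $\*a$. Because its norm is small, about $\sqrt n$ random features suffice for all the unread factors, and this gives $\*z$.

\section{Related Work}
The equivalence between wide networks and kernel regression is established in \cite{jacot,arora,lee}. For two layers, the width needed for convergence was lowered from the $n^6/\lambda_0^4$ of \cite{du} to about $n^2/\lambda_0^2$ by a coupled initialization \cite{munteanu}. At width $m$, the second order method of van den Brand et al.\ \cite{brand} takes $\Ot(mnd+n^3)$ time per iteration. These works and \cite{ailonshit} train a particular finite ReLU network. We compute the predictor that wide networks converge to.

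Random features \cite{rahimi,avron}, Nystr\"om sampling \cite{musco} and tensor sketches \cite{ahle,swyz,wz,zandieh} replace the kernel matrix by an explicit low rank factorization. Such features can now be generated in time close to their number \cite{wz,mahabadi}. Their number is at least of the order of the statistical dimension, which is $\Theta(n)$ in our setting. The fast solvers of Derezi\'nski et al.\ \cite{dmy} likewise spend at least $n^2$ time. Two lower bounds pointed to a quadratic barrier. Algorithms that only query entries of a general kernel need $n$ times the statistical dimension many queries \cite{fwy}. Gaussian kernel ridge regression to very high accuracy needs $n^{2-o(1)}$ time under the strong exponential time hypothesis \cite{bis}. We avoid the first bound by using the coordinates of the points, and the second by allowing polynomial dependence on $1/\eps$.

Subquadratic algorithms for multiplying a kernel matrix by a vector are known in special cases. These include low dimension \cite{greengard}, kernels that are close to low degree polynomials on the data \cite{acss}, nonnegative vectors \cite{bimw}, and Gaussian kernel matrices whose entries sum to $O(n)$ \cite{iksw}. Corollary \ref{cor:add} removes the last assumption, at the price of a higher power of $d$.

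Several of our ingredients are known. N\"usken and Ziegler \cite{nz} evaluate a polynomial at many points by splitting its monomials in two and using rectangular matrix multiplication. Valiant \cite{valiant} combines tensor powers with fast matrix multiplication to find correlated pairs. Entrywise products of low rank matrices are used for Gaussian processes in \cite{gardner}, without a worst case guarantee of our kind. Our sweep over the factors resembles the tensor train decomposition \cite{oseledets}, except that we keep the truncated parts. Our sketch is the tensor version \cite{ahle} of the fast Johnson--Lindenstrauss transform \cite{ac}. Our solver is a recursive preconditioner in the style of \cite{st,dmy}. The new step is the combination of Lemmas \ref{lem:sketch} and \ref{lem:peel}, which makes both factors narrow for every data set.

\section{Preliminary}
Matrices and vectors are written in bold, and $\*M_i$ is the $i$th row of $\*M$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\*v\|_{\*M}^2=\*v^T\*M\*v$, and $\*1$ for the all ones column. The Gram matrix of the rows of $\*F$ is $[\*F]=\*F\*F^T$. The entrywise product is $\circ$. The matrix $\*A\odot\*B$ has rows $\*A_i\otimes\*B_i$, so that $[\*A\odot\*B]=[\*A]\circ[\*B]$. By Schur's product theorem,
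\begin{equation}\label{eq:schur}
 \*A,\*B\succeq0\quad\Longrightarrow\quad \*A\circ\*B\succeq0\quad\text{and}\quad\|\*A\circ\*B\|\le\|\*A\|\max_i\*B_{i,i}.
\end{equation}
The \emph{width} of a matrix is its number of columns. A \emph{factor} is a matrix with $n$ rows, each of norm at most $1$. A \emph{product kernel} is a matrix $[\*F_1]\circ\dots\circ[\*F_q]$, given by a list of factors $\*F_1,\dots,\*F_q$. The empty product is $[\*1]$.

Time is the number of operations on real numbers, including comparisons and elementary functions. All dimensions and inverse accuracy parameters are assumed to be at most polynomial in $n$, and $\Ot$ hides powers of $\log n$. \emph{With high probability} (w.h.p.) means with probability at least $1-n^{-c}$, for a constant $c$ as large as we wish. The letter $C$ denotes large constants, which may depend on $c$.

\begin{definition}[Spectral approximation]
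For $\*K\succeq0$, a symmetric $\tilde{\*K}$, an accuracy $\eps\in(0,1]$ and a level $\mu>0$, we write $\tilde{\*K}\approx_{\eps,\mu}\*K$ if
\[
 -\eps(\*K+\mu\*I)\preceq\tilde{\*K}-\*K\preceq\eps(\*K+\mu\*I).
\]
\end{definition}
Two rules follow from the definition. Approximations of accuracy $\eps$ can be added with nonnegative weights, and their levels add with the same weights. A chain of $q$ approximations of accuracy $\eps/(2q)$ and level $\mu$ has accuracy $\eps$ and level $\mu$.

Let $\MM(a,b,c)$ be the time to multiply an $a\times b$ matrix by a $b\times c$ matrix, maximized over the orderings of $a,b,c$. We use the following bounds, whose exponents are rounded in the safe direction.

\begin{theorem}[Fast matrix multiplication \cite{lgu}]\label{thm:mm}
As $w\to\infty$,
\begin{align*}
 \MM(w,w^2,w)&=O(w^{3.252}), & \MM(w,w,w)&=O(w^{2.373}),\\
 \MM(w,\lceil w^{0.31}\rceil,w)&=w^{2+o(1)}, & \MM(w^2,w^3,w^2)&=O(w^{5.625}).
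\end{align*}
\end{theorem}

We also use the matrix Bernstein inequality \cite{tropp}. If $\*Y_s$ are independent symmetric $n\times n$ matrices with mean zero, $\|\*Y_s\|\le L$ and $\|\sum_s\E\*Y_s^2\|\le v$, then $\|\sum_s\*Y_s\|\ge t$ has probability at most $2n\exp(-t^2/(2v+2Lt/3))$.

\begin{lemma}\label{lem:sample}
Let $\*Y\succeq0$ be a random matrix with $\|\*Y\|\le\tau$, whose mean $\*K$ has rank at most $n$. If $r\ge C\tau\log n/(\mu\eps^2)$, then w.h.p.\ the average $\tilde{\*K}$ of $r$ independent copies of $\*Y$ satisfies $\tilde{\*K}\approx_{\eps,\mu}\*K$.
\end{lemma}
\begin{proof}
We may work in the range of $\*K$, which almost surely contains that of $\*Y$. The matrix $\*Y'=(\*K+\mu\*I)^{-1/2}\*Y(\*K+\mu\*I)^{-1/2}$ satisfies $0\preceq\*Y'\preceq(\tau/\mu)\*I$ and $\E\*Y'\preceq\*I$. Hence $\E\*Y'^2\preceq(\tau/\mu)\*I$. Apply Bernstein's inequality to copies of $(\*Y'-\E\*Y')/r$, with $L=v=\tau/(\mu r)$ and $t=\eps$.
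\end{proof}

\subsection{Neural Tangent Kernel}
Let the rows of $\*X\in\R^{n\times d}$ be unit vectors, with labels $\*y\in\R^n$. The network of \cite{du} is $\*x\mapsto m^{-1/2}\sum_{r\le m}v_r\max\{0,\langle\*w_r,\*x\rangle\}$. The signs $v_r$ are fixed, and the weights $\*w_r$ are trained on the squared loss from a Gaussian initialization. Its NTK matrix is $\*H^\infty_{i,j}=\kappa(\langle\*X_i,\*X_j\rangle)$, where
\begin{equation}\label{eq:ntk}
 \kappa(t)=\frac{t(\pi-\arccos t)}{2\pi}=\frac t4+\frac{t\arcsin t}{2\pi}.
\end{equation}
We need only the following properties of $\kappa$.

\begin{definition}
A function $\kappa(t)=\sum_{k\ge0}a_kt^k$ is \emph{$\Lambda$-admissible}, where $\Lambda\ge1$, if all $a_k\ge0$, $\kappa(1)\le1$, and $\kappa(1)-\kappa(t)\le\Lambda\sqrt{1-t}$ on $[0,1]$. We regard the coefficients as known.
\end{definition}
The function \eqref{eq:ntk} is $1$-admissible, because $\arccos t\le\frac\pi2\sqrt{1-t}$ on $[0,1]$. Deep networks are covered too. Put $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$ and $\kappa_1(t)=\frac1\pi+\int_0^t\kappa_0$, and let $\Sigma_h$ be the $h$-fold iterate of $\kappa_1$. The normalized NTK of a fully connected ReLU network with $L$ hidden layers is \cite{jacot,arora}
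\[
 \frac1{L+1}\sum_{h=0}^L\Sigma_h(t)\prod_{g=h}^{L-1}\kappa_0(\Sigma_g(t)).
\]
Its coefficients are nonnegative. Since $t\le\kappa_1(t)\le1$ on $[0,1]$, each summand is a product of at most $L+1$ numbers in $[1-\sqrt{1-t},1]$. So this kernel is $(L+1)$-admissible.

Write $\*K_{i,j}=\kappa(\langle\*X_i,\*X_j\rangle)$ and $\lambda_0=\lambda_{\min}(\*K)$. At infinite width, and with zero initial output, the training outputs at time $t$ of the gradient flow and the final predictor are \cite{jacot,arora,lee}
\begin{equation}\label{eq:limit}
 \*u(t)=(\*I-e^{-t\*K})\*y,\qquad f(\*x)=\sum_{i\le n}(\*K^{-1}\*y)_i\,\kappa(\langle\*X_i,\*x\rangle).
\end{equation}
These are the quantities we compute. We first compress product kernels and then use the compression for training. After that we treat large input dimension, and finally data with no lower bound on $\lambda_0$.

\section{Reducing Feature Width}\label{sec:width}
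We will approximate a product kernel by a sum of matrices $[\*A]\circ[\*Z]$. Such a matrix can have rank as large as the product of the two widths, but it can be applied without forming $\*A\odot\*Z$.

\begin{lemma}\label{lem:mv}
If $\*A\in\R^{n\times p}$ and $\*Z\in\R^{n\times r}$, then $[\*A]\circ[\*Z]$ can be multiplied by a vector in time $O(\MM(p,n,r))$.
\end{lemma}
\begin{proof}
Given $\*v$, compute $\*W=\*A^T\diag(\*v)\*Z$ and then $\*A\*W$. The $i$th entry of the result is $\sum_j\*v_j\langle\*A_i,\*A_j\rangle\langle\*Z_j,\*Z_i\rangle=\langle(\*A\*W)_i,\*Z_i\rangle$.
\end{proof}

The next lemma sketches a product kernel that is multiplied entrywise by a matrix $\*Q$, which we call the \emph{mask}. The width of the sketch is governed by the norm of the mask. The usual sketching guarantee is the case $\*Q=[\*1]$, whose norm is $n$.

\begin{lemma}\label{lem:sketch}
Let $\*B$ be a product kernel with at most $q$ factors of width at most $b$. For any $r$ we can compute a random $\*Z$ of width at most $r$ in time $\Ot(qn(b+r))$, with the following property. For every fixed $\*Q\succeq0$, $\eps$ and $\mu$ with
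\[
 r\ge Cq^2\eps^{-2}\left(1+\|\*Q\|/\mu\right)\log^3n,
\]
we have $\*Q\circ[\*Z]\approx_{\eps,\mu}\*Q\circ\*B$ w.h.p.
\end{lemma}
\begin{proof}
To \emph{flatten} a matrix $\*Y$, pad its width to a power of two, multiply its columns by independent random signs, and multiply on the right by the $\pm1$ Walsh--Hadamard matrix. This takes nearly linear time. A uniformly random column $\*g$ of the result satisfies $\E\,\*g\*g^T=[\*Y]$ for every choice of signs. By Hoeffding's inequality, w.h.p.\ all entries in row $i$ of the result are at most $C\sqrt{\log n}\,\|\*Y_i\|$ in absolute value, for all $i$.

Write $\*B=[\*F_1]\circ\dots\circ[\*F_q]$, adding factors $\*1$ if necessary. Start from $\*Z^{(0)}=\*1$. At step $j$, flatten $\*Z^{(j-1)}$ and $\*F_j$, and condition on the outcome. Let $\*z=\*g\circ\*g'$, where $\*g,\*g'$ are independent random columns of the two flattened matrices. Then
\[
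 \E\,\*z\*z^T=[\*Z^{(j-1)}]\circ[\*F_j].
\]
The columns of $\*Z^{(j)}$ are $r$ independent copies of $\*z/\sqrt r$. We output $\*Z=\*Z^{(q)}$.

We claim that w.h.p.\ the squared row norms of $\*Z^{(j)}$ are at most $1+j/q$. If this holds for $j-1$, then each $\*z_i^2$ is at most $C\log^2n$ and has mean at most $1+(j-1)/q$. Since $r\ge Cq^2\log^3n$, the scalar Bernstein inequality gives the claim for $j$.

Put $\*Q_j=\*Q\circ[\*F_{j+1}]\circ\dots\circ[\*F_q]$. By \eqref{eq:schur}, $\*Q_j\succeq0$ and $\|\*Q_j\|\le\|\*Q\|$. At step $j$ the matrix
\[
 \*Q_j\circ\*z\*z^T=\diag(\*z)\,\*Q_j\,\diag(\*z)
\]
is positive semidefinite, has norm at most $C\|\*Q\|\log^2n$, and has mean $\*Q_{j-1}\circ[\*Z^{(j-1)}]$. Lemma \ref{lem:sample} gives
\[
 \*Q_j\circ[\*Z^{(j)}]\approx_{\eps/(2q),\,\mu}\*Q_{j-1}\circ[\*Z^{(j-1)}].
\]
These $q$ approximations form a chain from $\*Q\circ\*B$ to $\*Q\circ[\*Z]$.
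\end{proof}

To use this we need masks that have small norm and also small width. Projecting away a few random rows gives small norm, as in Nystr\"om sampling.

\begin{lemma}\label{lem:split}
Let $\*M$ be a factor of width $p$, and let $R\ge1$ be an integer. In time $O(pR^{1.373}+\MM(n,p,R))$ we can compute factors $\*L$ and $\*A$, of widths at most $R$ and $p$, such that $[\*M]=[\*L]+[\*A]$ and w.h.p.\ $\|[\*A]\|\le C(n/R)\log n$.
\end{lemma}
\begin{proof}
If $R\ge p$, take $\*L=\*M$ and $\*A=\*0$. Otherwise draw $R$ rows of $\*M$ independently and uniformly, and let the columns of $\*V$ be an orthonormal basis of their span. To find $\*V$, orthonormalize half of the rows recursively, project them out of the other half, and recurse on that half. By Theorem \ref{thm:mm} this takes $O(pR^{1.373})$ time. Set $\*L=\*M\*V$ and $\*A=\*M-\*L\*V^T$. These are factors, and $[\*M]=[\*L]+[\*A]$.

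For uniform $i$, the matrix $n\*M_i^T\*M_i$ has norm at most $n$ and mean $\*M^T\*M$. Apply Lemma \ref{lem:sample} with $\eps=1/2$ and $\mu=C(n/R)\log n$. If a unit vector $\*v$ is orthogonal to the sampled rows, then the sample average vanishes on $\*v$. Hence $\|\*M\*v\|^2\le\frac12(\|\*M\*v\|^2+\mu)$, and so $\|\*A\|^2\le\mu$.
\end{proof}

Applied to $\*F_1\odot\dots\odot\*F_q$ at once, this would leave a residual of width $b^q$. We apply it after each factor instead.

\begin{lemma}\label{lem:peel}
Let $\*K=[\*F_1]\circ\dots\circ[\*F_q]$ have factors of width at most $b$, and let $R\ge1$ be an integer. In time $O(q(bR^{2.373}+\MM(n,Rb,R)))$ we can compute a factor $\*L$ of width at most $R$ and factors $\*A^{(1)},\dots,\*A^{(q)}$ of width at most $Rb$ such that
\begin{equation}\label{eq:peel}
 \*K=[\*L]+\sum_{j=1}^q[\*A^{(j)}]\circ\*B^{(j)},\qquad \*B^{(j)}=[\*F_{j+1}]\circ\dots\circ[\*F_q],
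\end{equation}
and w.h.p.\ $\|[\*A^{(j)}]\|\le C(n/R)\log n$ for all $j$.
\end{lemma}
\begin{proof}
Let $\*L^{(0)}=\*1$. For $j=1,\dots,q$, apply Lemma \ref{lem:split} to the factor $\*L^{(j-1)}\odot\*F_j$, which has width at most $Rb$. This gives $[\*L^{(j-1)}]\circ[\*F_j]=[\*L^{(j)}]+[\*A^{(j)}]$. Multiplying entrywise by $\*B^{(j)}$, we get
\[
 [\*L^{(j-1)}]\circ\*B^{(j-1)}=[\*L^{(j)}]\circ\*B^{(j)}+[\*A^{(j)}]\circ\*B^{(j)}.
\]
Sum over $j$ and take $\*L=\*L^{(q)}$.
\end{proof}

We can now state the main theorem of this section.

\begin{theorem}\label{thm:factor}
Let $\*K$ be a product kernel with $q\ge1$ factors of width at most $b$. Let $\mu>0$, $\eps\in(0,1]$ and $N=\min\{n,\lceil n/\mu\rceil\}$. W.h.p.\ we can compute a representation
\[
 \tilde{\*K}=[\*L]+\sum_{j=1}^q[\*A^{(j)}]\circ[\*Z^{(j)}]\ \approx_{\eps,\mu}\ \*K
\]
in time $\Ot\left(q^5b\,\eps^{-2}\max\{1,1/\mu\}\cdot nN^{0.626}\right)$. Multiplying $\tilde{\*K}$ by a vector takes at most the same time.
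\end{theorem}
\begin{proof}
Use Lemma \ref{lem:peel} with $R=\lceil\sqrt N\rceil$. With fresh randomness, let $\*Z^{(j)}$ be the sketch of $\*B^{(j)}$ from Lemma \ref{lem:sketch}, for the mask $[\*A^{(j)}]$, accuracy $\eps$ and level $\mu/q$. Since $n/\mu\le N\max\{1,1/\mu\}$, it suffices to take width $r=PR$ for an integer
\[
 P=\Ot(q^3\eps^{-2}\max\{1,1/\mu\}).
\]
Adding the approximations of the terms in \eqref{eq:peel} gives $\tilde{\*K}\approx_{\eps,\mu}\*K$.

We have $R^2\le4n$. Cutting a product into blocks of shape $(R,R^2,R)$ gives
\[
 \MM(Rb,n,PR)=O\left(bP\,\frac n{R^2}\,R^{3.252}\right)=O(bP\,nN^{0.626}).
\]
The construction in Lemma \ref{lem:peel} costs $O(q)$ times this bound. So does a multiplication by $\tilde{\*K}$, by Lemma \ref{lem:mv}. The $q$ sketches cost $\Ot(q^2n(b+PR))$.
\end{proof}

The logarithms in this section only serve to make the failure probabilities small. The results therefore hold for matrices with $n'\le2n$ rows, with $n'$ replacing $n$ outside the logarithms and with failure probability still $n^{-c}$.

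\section{Reducing Training Time}\label{sec:train}
A fast multiplication is not yet a fast solver, because the condition number of $\*K$ can be of order $n/\lambda_0$. We use the fact that the approximation becomes cheaper as its level grows.

\begin{definition}
Let $\lambda\in(0,1]$. A matrix $\*K\succeq0$ has \emph{$(\eps,\lambda)$-cost $T$} if for every $\mu\in[\lambda,n]$ we can build, w.h.p.\ and in time $T$, a matrix $\tilde{\*K}_\mu\approx_{\eps,\mu}\*K$ that can be multiplied by a vector in time $T\sqrt{\lambda/\mu}$.
\end{definition}
By Theorem \ref{thm:factor}, a product kernel has $(\eps,\lambda)$-cost
\begin{equation}\label{eq:cost}
 \Ot\left(q^5b\,n^{1.626}/(\lambda\eps^2)\right).
\end{equation}
Indeed, $(\lambda\mu)^{-1/2}$ is at least $1/\mu$ for $\lambda\le\mu\le1$, and at least $\mu^{-0.626}$ for $\mu\ge1$.

\begin{lemma}\label{lem:solve}
Let $\*K$ have diagonal entries at most $1$ and $(\eps,\lambda)$-cost $T$, with $\eps\le1/10$. Let $\rho\ge0$ be such that $\*M=\*K+\rho\*I\succeq\lambda\*I$, and put $\tilde{\*M}=\tilde{\*K}_\lambda+\rho\*I$. W.h.p., in time $Tn^{o(1)}$ we can compute $\tilde{\*M}^{-1}\*y$ to any inverse polynomial relative accuracy. The output $\tilde\al$ and the vector $\al=\*M^{-1}\*y$ satisfy $\|\tilde\al-\al\|_{\*M}\le3\eps\|\al\|_{\*M}$.
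\end{lemma}
\begin{proof}
We recall the Chebyshev iteration. Suppose that $\*P,\*N\succ0$ and that the spectrum of $\*P\*N$ lies in a known interval $[a,b]$. There is an explicit polynomial $p$ of degree $O(\sqrt{b/a}\log(2/\eta))$ with $|xp(x)-1|\le\eta$ on $[a,b]$. The matrix $p(\*P\*N)\*P$ is symmetric and lies between $(1-\eta)\*N^{-1}$ and $(1+\eta)\*N^{-1}$.

Let $\theta=2^{\sqrt{\log n}}$ and $\mu_k=\min\{\theta^k\lambda,n\}$, and let $\ell=O(\sqrt{\log n})$ be the first index with $\mu_\ell=n$. Put $\*N_k=\*M+\mu_k\*I$ and $\tilde{\*N}_k=\tilde{\*K}_{\mu_k}+(\rho+\mu_k)\*I$. We construct operators $\*P_k$ with
\[
 \tfrac12\*N_k^{-1}\preceq\*P_k\preceq2\*N_k^{-1}.
\]
Since $\|\*K\|\le n$, we can take $\*P_\ell=\*I/(\rho+n)$. Suppose that $\*P_{k+1}$ is given. We have $\*N_k\preceq\*N_{k+1}\preceq\theta\*N_k$ and $0.9\*N_k\preceq\tilde{\*N}_k\preceq1.1\*N_k$. So the spectrum of $\*P_{k+1}\tilde{\*N}_k$ lies in $[1/(3\theta),3]$, and the Chebyshev iteration with $\eta=0.1$ gives $\*P_k$.

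The time $t_k$ to apply $\*P_k$ satisfies $t_k\le C\sqrt\theta\,(T\theta^{-k/2}+t_{k+1})$ for $k<\ell$. Also $t_\ell=O(n)=O(T\theta^{-(\ell-1)/2})$, because any multiplication takes time at least $n$. Hence $t_0\le(\ell+1)C^{\ell+1}\sqrt\theta\,T=Tn^{o(1)}$.

Finally, $\*M\preceq\*N_0\preceq2\*M$ and $(1-2\eps)\*M\preceq\tilde{\*M}\preceq(1+2\eps)\*M$. So $O(\log n)$ Chebyshev steps with the preconditioner $\*P_0$ solve the system in $\tilde{\*M}$. Its exact solution is within $\frac{2\eps}{1-2\eps}\|\al\|_{\*M}\le2.5\eps\|\al\|_{\*M}$ of $\al$ in the norm $\|\cdot\|_{\*M}$.
\end{proof}

An admissible kernel is a mixture of product kernels, $\*K=\sum_ka_k[\*X]^{\circ k}$, where $\circ k$ denotes the entrywise power. The eigenvalue assumption lets us drop the high degrees.

\begin{lemma}\label{lem:tail}
Let $\kappa$ be $\Lambda$-admissible and $\lambda_0\ge\lambda>0$. For $q\ge4(\Lambda/\lambda)^2\ln n$, put $\nu=\sum_{k>q}a_k$ and $\*T=\sum_{k>q}a_k[\*X]^{\circ k}$. Then $\nu\le2\Lambda/\sqrt q$ and $\|\*T\|\le3\nu$.
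\end{lemma}
\begin{proof}
The first bound follows from $(1-1/e)\nu\le\kappa(1)-\kappa(1-1/q)$. Let $t_{ij}=\langle\*X_i,\*X_j\rangle$ and $s=(\lambda/\Lambda)^2\le1$. Testing $\*K$ on $\*e_i-\*e_j$ gives $\kappa(1)-\kappa(t_{ij})\ge\lambda$, so $t_{ij}\le1-s$ for $i\ne j$. For each $i$, at most one $j$ has $t_{ij}<-1+s/4$. Indeed, two such points would both be at distance less than $\sqrt{s/2}$ from $-\*X_i$, whereas their own distance is at least $\sqrt{2s}$. Since $|\*T_{i,j}|\le\nu|t_{ij}|^q$, every absolute row sum of $\*T$ is at most $\nu(2+ne^{-sq/4})\le3\nu$.
\end{proof}

The next two lemmas concern prediction. Consider a positive semidefinite kernel on $n$ training points and $n$ test points. Write its $2n\times2n$ matrix as $\bar{\*K}=[\Ph]$, let $\Ph_1,\Ph_2$ be the training and test rows of $\Ph$, and put $\bar{\*K}_{ab}=\Ph_a\Ph_b^T$ and $\*C_a=\Ph_a^T\Ph_a$.

\begin{lemma}\label{lem:swap}
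Suppose that the $2n$ points are i.i.d.\ and that the kernel is at most $\nu$ on the diagonal. Then w.h.p.\ $\*C_2\preceq3\*C_1+\beta\*I$, where $\beta=C\nu\log n$.
\end{lemma}
\begin{proof}
Condition on the unordered pairs formed by points $i$ and $n+i$. This fixes $\*S=\*C_1+\*C_2+\beta\*I$. The matrix $\*S^{-1/2}(\*C_2-\*C_1)\*S^{-1/2}$ equals $\sum_i\xi_i(\*Y_i-\*Y_i')$, with independent random signs $\xi_i$. Here $0\preceq\*Y_i,\*Y_i'\preceq(\nu/\beta)\*I$ and $\sum_i(\*Y_i+\*Y_i')\preceq\*I$. Thus $\sum_i(\*Y_i-\*Y_i')^2\preceq2(\nu/\beta)\*I$. By Bernstein's inequality, $\*C_2-\*C_1\preceq\*S/2$ w.h.p., which is the claim.
\end{proof}

\begin{lemma}\label{lem:predict}
Suppose that $\*C_2\preceq3\*C_1+\beta\*I$ with $\beta\ge1$, and that $\*M=\bar{\*K}_{11}+\rho\*I\succeq\lambda\*I$ with $\rho\in[0,1]$ and $\lambda\in(0,1]$. If $\tilde{\*K}\approx_{\eps,\lambda}\bar{\*K}$ with $\eps\le1/10$, then
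\[
 \|\tilde{\*K}_{21}(\tilde{\*K}_{11}+\rho\*I)^{-1}\*y-\bar{\*K}_{21}\*M^{-1}\*y\|\le C\eps\sqrt{\beta/\lambda}\,\|\*y\|.
\]
\end{lemma}
\begin{proof}
Let $\*E=\tilde{\*K}-\bar{\*K}$ and $\al'=(\*M+\*E_{11})^{-1}\*y$. The vector to be bounded is $\*E_{21}\al'-\bar{\*K}_{21}\*M^{-1}\*E_{11}\al'$. For a unit vector $\*v$, put $\*w=(-\*M^{-1}\bar{\*K}_{12}\*v,\ \*v)$ and $\*w'=(\al',\*0)$. The inner product of our vector with $\*v$ is
\[
 \*w^T\*E\*w'\le\eps\,\|\*w\|_{\bar{\*K}+\lambda\*I}\,\|\*w'\|_{\bar{\*K}+\lambda\*I}.
\]
The last norm is at most $\sqrt2\|\al'\|_{\*M}\le2\|\*y\|/\sqrt\lambda$.

The hypothesis on $\*C_2$ lets us write $\Ph_2^T\*v=\Ph_1^T\*a+\*h$ with $\|\*a\|\le\sqrt3$ and $\|\*h\|\le\sqrt\beta$. We have $\|\*M^{-1}\Ph_1\|^2\le\|\*M^{-1}\|\le1/\max\{\lambda,\rho\}$. Hence $\|\*w\|\le1+\sqrt3+\sqrt{\beta/\lambda}$, and
\[
 \|\*w\|_{\bar{\*K}}=\|\Ph^T\*w\|=\|\rho\,\Ph_1^T\*M^{-1}\*a+(\*I-\Ph_1^T\*M^{-1}\Ph_1)\*h\|\le\sqrt3+\sqrt\beta.
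\]
Together these give $\|\*w\|_{\bar{\*K}+\lambda\*I}=O(\sqrt\beta)$.
\end{proof}

We now state our main theorem.

\begin{theorem}\label{thm:main}
Let $\kappa$ be $\Lambda$-admissible. We are given $n$ unit vectors in $\R^d$, labels $\*y$, a lower bound $\lambda>0$ on $\lambda_0$, and $\eps\in(0,1)$. Each of the following can be computed w.h.p.\ in time
\[
 n^{1.63}\,d\cdot\poly\left(\Lambda/(\lambda\eps)\right).
\]
\begin{enumerate}
\item[(a)] For given $\rho\ge0$, a vector $\tilde\al$ with $\|\tilde\al-\al\|_{\*K+\rho\*I}\le\eps\|\al\|_{\*K+\rho\*I}$, where $\al=(\*K+\rho\*I)^{-1}\*y$.
\item[(b)] For given $t>0$, a vector $\tilde{\*u}$ with $\|\tilde{\*u}-\*u(t)\|\le\eps\|\*y\|$.
\item[(c)] For given test points $\*X_{n+1},\dots,\*X_{2n}$, values $\tilde f_i$ with $\sum_{i>n}(\tilde f_i-f(\*X_i))^2\le\eps^2\|\*y\|^2$.
\end{enumerate}
Parts (a) and (b) hold for every input. In part (c) the $2n$ points are i.i.d.\ from an arbitrary distribution on the sphere, and the claim is that the event ``$\lambda_0\ge\lambda$ and the bound fails'' has probability at most $n^{-c}$.
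\end{theorem}
\begin{proof}
(a) Let $\eta=\eps/10$ and $q=\lceil C(\Lambda\log n/(\lambda\eta))^2\rceil$. Lemma \ref{lem:tail} gives $\|\*T\|\le\eta\lambda/2$. For $\mu\ge\lambda$, approximate each $[\*X]^{\circ k}$ with $k\le q$ at accuracy $\eta/2$ and level $\mu$, and add the results with weights $a_k$. Since $\sum_ka_k\le1$, the sum satisfies $\tilde{\*K}_\mu\approx_{\eta/2,\mu}\*K-\*T$. Hence $\tilde{\*K}_\mu\approx_{\eta,\mu}\*K$. By \eqref{eq:cost} with $b=d$, the matrix $\*K$ has $(\eta,\lambda)$-cost $\Ot(q^6d\,n^{1.626}/(\lambda\eta^2))$. Apply Lemma \ref{lem:solve}.

(b) For $x\ge0$ we have $0\le(1+x/k)^{-k}-e^{-x}\le1/(ek)$, because at a critical point the difference equals $xe^{-x}/k$. Take $k=\lceil1/\eps\rceil$, $\rho=k/t$ and $\*G=\rho(\*K+\rho\*I)^{-1}$. Then $\|\*G\|\le1$ and $\|\*G^k-e^{-t\*K}\|\le\eps/2$. Part (a) with accuracy $\eps'$ and right hand side $\*v$ computes $\*G\*v$ with error
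\begin{equation}\label{eq:fit}
 \rho\|\tilde\al-\al\|\le\sqrt\rho\,\eps'\|\al\|_{\*K+\rho\*I}\le\eps'\|\*v\|.
\end{equation}
So $k$ successive calls with $\eps'=\eps/(4k)$ compute $\*G^k\*y$ with error at most $((1+\eps')^k-1)\|\*y\|\le\eps\|\*y\|/2$.

(c) Run the construction of (a) on all $2n$ points, with $\eta=\eps\sqrt{\lambda/\log n}/C$. Lemma \ref{lem:tail} bounds the tail kernel on the training points only. Lemma \ref{lem:swap}, applied to the tail kernel, shows that its matrix on all the points has norm
\[
 \|\*C_1+\*C_2\|\le12\nu+C\nu\log n\le\eta\lambda/2.
\]
We therefore obtain $\tilde{\*K}_\mu\approx_{\eta,\mu}\bar{\*K}$ for every required $\mu$. Use the training blocks of these matrices in Lemma \ref{lem:solve} with $\rho=0$, and output $(\tilde{\*K}_\lambda)_{21}\tilde\al$. The error bound follows from Lemmas \ref{lem:swap} and \ref{lem:predict}, applied to the full kernel.
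\end{proof}

\paragraph{Running Time:} The eigenvalue bound is mild for separated data. Suppose that $|\langle\*X_i,\*X_j\rangle|\le0.99$ for $i\ne j$. For the kernel \eqref{eq:ntk} and $q=C\log n$, the tail $\*T$ has diagonal $\nu=\Theta(q^{-1/2})$ and off-diagonal absolute row sums at most $\nu/2$. So $\lambda_0=\Omega(1/\sqrt{\log n})$, and the whole training takes $\Ot(n^{1.63}d)$ time for constant $\eps$.

The trained model is itself a factorized network. Each row of $\*A^{(j)}$ and $\*Z^{(j)}$ is obtained from one input point by fixed linear maps and products. The model thus has the form $\*x\mapsto\sum_j\*a_j(\*x)^T\*W_j\,\*z_j(\*x)$, and only the middle matrices $\*W_j$, formed as in Lemma \ref{lem:mv}, depend on the labels. By Lemma \ref{lem:solve} it fits the labels to any inverse polynomial accuracy. The parameter $\eps$ controls only its distance from the infinitely wide network.

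\section{Reducing Input Dimension}\label{sec:dim}
The bound $n^{1.63}d$ is subquadratic only for $d<n^{0.37}$. For larger $d$ we first split the input into a narrow part and a residual of small norm. Terms that are linear in the residual can be handled as before. When the residual occurs twice, each copy serves as a mask for the other, and both can be sketched.

\begin{lemma}\label{lem:large}
Let $\*X$ be a factor of width $d\le n$, and let $k\ge1$. Then $[\*X]^{\circ k}$ has $(\eps,\lambda)$-cost
\[
 \left(n^{1.948}+n^{1.5}\sqrt d\right)n^{o(1)}\cdot\poly(k/(\lambda\eps)).
\]
\end{lemma}
\begin{proof}
In this proof $P$ denotes quantities bounded by $\poly(k\log n/(\lambda\eps))$. Fix $\mu\in[\lambda,n]$ and put $N=\min\{n,\lceil n/\mu\rceil\}$, so that $n/\mu\le N/\lambda$. Let
\[
 B=n^{1+o(1)}\left(N^{0.948}+\sqrt{Nd}\right).
\]
We build an approximation in time $P(nd+B)$ and apply it in time $PB$. This suffices, because $N/n\le\min\{1,2/\mu\}$.

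If $N\le d$, use Lemma \ref{lem:sketch} with the mask $[\*1]$. It gives an approximation $[\*Z]$ of width $PN$, which is applied in time $PnN\le Pn\sqrt{Nd}$.

Now let $N>d$, and put $R=\lceil N^{0.31}\rceil$ and $\tau=C(n/R)\log n$. Lemma \ref{lem:split} gives $[\*X]=\*G+\*E$. Here $\*G$ is the Gram matrix of a factor of width at most $R$, the matrix $\*E=[\*Y]$ is the Gram matrix of a factor of width $d$, and $\|\*E\|\le\tau$. Expand the $k$th power and group the terms by the position of the second occurrence of $\*E$, if there is one:
\begin{equation}\label{eq:expand}
 [\*X]^{\circ k}=\*G^{\circ k}+k\,\*G^{\circ(k-1)}\circ\*E+\sum_{i=0}^{k-2}(i+1)\,\*E\circ\left(\*E\circ\*G^{\circ i}\circ[\*X]^{\circ(k-2-i)}\right).
\end{equation}
Apply Lemma \ref{lem:peel}, with the same $R$, to $\*G^{\circ k}$ and $\*G^{\circ(k-1)}$. Then \eqref{eq:expand} becomes a sum of positive semidefinite terms of three kinds. Those of the second and third kinds have total multiplicity at most $2k^2$. We approximate each of them at level $\mu'=\mu/(2k^2)$. Note that $\tau/\mu'\le PN^{0.69}$.

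\emph{First kind: $[\*L]$ and $[\*L]\circ[\*Y]$, where $\*L$ has width at most $R$.} We keep these exactly.

\emph{Second kind: $[\*A]\circ\*B$, where $\*A$ has width at most $R^2$, $\|[\*A]\|\le\tau$, and $\*B$ is a product kernel.} Lemma \ref{lem:sketch} replaces $\*B$ by a sketch of width $PN^{0.69}$.

\emph{Third kind: $\*E\circ\*B$, where $\*B$ is the product kernel in parentheses in \eqref{eq:expand}.} By \eqref{eq:schur}, $\|\*B\|\le\tau$. Take a sketch $\*Z$ of $\*B$ of width $PN^{0.69}$. Lemma \ref{lem:sketch} with the mask $\*E$ gives $\*E\circ[\*Z]\approx_{\eps/4,\mu'}\*E\circ\*B$. Apply the lemma again to the same $\*Z$, with the mask $[\*1]$, accuracy $1$ and level $nN^{-0.69}$. This gives
\[
 \|[\*Z]\|\le2\|\*B\|+nN^{-0.69}=O(\tau).
\]
So $[\*Z]$ can serve as a mask. An independent sketch $\*Z'$ of $\*E$, of width $PN^{0.69}$, satisfies $[\*Z']\circ[\*Z]\approx_{\eps/4,\mu'}\*E\circ[\*Z]$. Hence $[\*Z']\circ[\*Z]\approx_{\eps,\mu'}\*E\circ\*B$.

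It remains to count operations. The sketches and the orthonormalizations take time $Pn(d+N^{0.69})$. Splitting $\*X$ and applying $[\*L]\circ[\*Y]$ take time $O(\MM(R,n,d))$. Cutting into blocks of shape $(\lceil d^{0.31}\rceil,d,d)$ bounds this by
\[
 (N/d)^{0.31}\cdot\frac nd\cdot d^2n^{o(1)}\le n^{1+o(1)}\sqrt{Nd}.
\]
Every other matrix product has one dimension $n$ and two dimensions at most $PN^{0.69}$, since $R^2\le4N^{0.62}$. Cutting into cubes of side $\lceil N^{0.69}\rceil$ bounds its cost by $PnN^{0.69\cdot1.373}\le PnN^{0.948}$.
\end{proof}

\begin{theorem}\label{thm:large}
For $d\le n$, all parts of Theorem \ref{thm:main} also hold with running time
\[
 \left(n^{1.95}+n^{1.5+o(1)}\sqrt d\right)\cdot\poly\left(\Lambda/(\lambda\eps)\right).
\]
\end{theorem}
\begin{proof}
Use Lemma \ref{lem:large} in place of \eqref{eq:cost} in the proof of Theorem \ref{thm:main}.
\end{proof}

\paragraph{Running Time:} For $d\le n^{1-\gamma}$ the exponent of $n$ is at most $\max\{1.95,\,2-\gamma/2\}+o(1)$. In the regime $d=\Theta(n)$ emphasized in \cite{ailonshit}, the time is $n^{2+o(1)}$, which is almost linear in the size of the input.

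\section{Removing the Eigenvalue Assumption}\label{sec:gauss}
We now consider ridge regression on arbitrary points. In this section $\*K$ is the Gaussian kernel matrix $e^{-\|\*X_i-\*X_j\|^2/2}$, the Laplace kernel matrix $e^{-\|\*X_i-\*X_j\|}$, or the matrix $\*H^\infty$ of \eqref{eq:ntk}. For the first two the points may have any norms, so every bandwidth is covered. Truncating a power series no longer works, since the data may have structure at many scales. We use instead the fact that the Gaussian kernel is a product over coordinates.

\begin{lemma}\label{lem:boxes}
For any constant $c$, w.h.p.\ in time $\Ot(nd^2)$ we can find product kernels $\*K^{(s)}$ of sizes $n_s\le2n$ and matrices $\*S_s\in\R^{n_s\times n}$, with at most one nonzero entry per row, such that
\[
 \Big\|\*K-\sum_s\*S_s^T\*K^{(s)}\*S_s\Big\|\le n^{-c},\qquad\sum_sn_s=\Ot(n),\qquad\Big\|\sum_s\*S_s^T\*S_s\Big\|=\Ot(1).
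\]
Each $\*K^{(s)}$ has at most $d+1$ factors, of width $\Ot(d)$.
\end{lemma}
\begin{proof}
It suffices to reach an arbitrary inverse polynomial error in each entry.

\emph{Gaussian kernel.} For $g(z)=(2/\pi)^{1/4}e^{-z^2}$ we have $\int_\R g(z-x)g(z-x')\,dz=e^{-(x-x')^2/2}$. Let $h=\lceil C\log n\rceil$. For $x\in\R$ define $\psi_x\in L^2(\R)$ as follows. On each interval $[k,k+1)$ with integer $k$ and $|k-\lfloor x\rfloor|\le h$, it is the degree $h$ Taylor polynomial of $g(\cdot-x)$ at the midpoint. Elsewhere it is zero. Since $|g(z)|\le e$ for $|\mathrm{Im}\,z|\le1$, Cauchy's estimate gives $\|\psi_x-g(\cdot-x)\|_{L^2}=O(\sqrt h\,2^{-h})$. So we may replace $\*K$ by the Gram matrix $\*K'$ of the functions
\[
 \Psi_i=\psi_{\*X_{i,1}}\otimes\dots\otimes\psi_{\*X_{i,d}}\in L^2(\R^d).
\]

Partition each coordinate axis into segments of length $d(2h+1)$, with independent uniform integer offsets. This partitions $\R^d$ into boxes. The support of $\psi_x$ meets at most two segments, and it meets two with probability at most $1/d$. Hence the support of $\Psi_i$ meets at most $(1+1/d)^d<3$ boxes in expectation. The number of incidences between points and boxes can be counted in $O(nd)$ time. W.h.p.\ one of $O(\log n)$ trials has at most $6n$ incidences.

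Now $\*K'$ is the sum, over boxes $s$, of the Gram matrices of the restrictions of the $\Psi_i$ to $s$. Each restriction is a tensor product of $d$ piecewise polynomials. In the Legendre bases of the unit intervals, these are explicit vectors of length $d(2h+1)(h+1)$. Keep the points whose restriction is nonzero, normalize their vectors to get the factors of $\*K^{(s)}$, and put the norms of the restrictions into $\*S_s$. Then $\sum_s\*S_s^T\*S_s$ is the diagonal part of $\*K'$, which has norm at most $2$.

\emph{Laplace kernel.} We use the classical identity
\[
 e^{-r}=\int_0^\infty e^{-ur^2/2}\,(2\pi u^3)^{-1/2}e^{-1/(2u)}\,du.
\]
The range outside $[n^{-C},n^C]$ is negligible. Cut the rest into $O(\log n)$ intervals $[a,2a]$. For every $v\ge0$ the function $u\mapsto e^{-uv}$ is bounded by $1$ on the right half plane. So on $[a,2a]$ it is within $3^{-h}$ of its degree $h$ Taylor polynomial at $3a/2$. The Gauss quadrature rule with $h$ nodes for the mixing measure on $[a,2a]$ has positive weights and integrates this polynomial exactly. Thus $\*K$ is approximated by a nonnegative combination of $O(\log^2n)$ Gaussian kernels, of total weight at most $1$. The nodes and weights do not depend on the data, and we regard them as known. Apply the first case to each term.

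\emph{The NTK.} Let $\chi(u)=\int_0^\infty e^{-u\cosh s}\,ds$. For $|t|<1$,
\[
 \int_0^\infty\cosh(ut)\chi(u)\,du=\int_0^\infty\frac{\cosh s}{\cosh^2s-t^2}\,ds=\frac\pi{2\sqrt{1-t^2}}.
\]
Integrating in $t$ gives $\arcsin t=\frac2\pi\int_0^\infty\sinh(ut)\chi(u)\,du/u$ on $[-1,1]$. Let $\*J_u$ be the matrix of the kernel $\langle\*x,\*x'\rangle e^{-u\|\*x-\*x'\|^2/2}$ on the $2n$ points $\pm\*X_i$, and let $\*S\in\R^{2n\times n}$ consist of two stacked copies of $\*I/2$. The entries of $\*S^T\*J_u\*S$ are $e^{-u}t\sinh(ut)$, with $t=\langle\*X_i,\*X_j\rangle$. Therefore
\[
 \*H^\infty=\frac14[\*X]+\int_0^\infty\*S^T\*J_u\*S\ \frac{e^u\chi(u)}{\pi^2u}\,du.
\]
The density is $O(u^{-3/2})$ for $u\ge1$ and $O(u^{-1}\log(2/u))$ for $u\le1$. The entries of $\*S^T\*J_u\*S$ lie in $[0,\min\{1,u\}]$. So we may again restrict to $[n^{-C},n^C]$, where the total mass is $O(\log^2n)$, and use Gauss quadrature as above. Each $\*J_u$ is a Gaussian kernel multiplied entrywise by the Gram matrix of one more factor of width $d$. The first case applies, with this factor appended in every box.
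\end{proof}

\begin{theorem}\label{thm:gauss}
Let $\*K$ be any of the three matrices above, let $\lambda,\eps\in(0,1]$, and let $\al=(\*K+\lambda\*I)^{-1}\*y$. W.h.p., in time $O(n^{1.63}d^{O(1)}/(\lambda\eps^2))$ we can compute $\tilde\al$ with
\[
 \|\tilde\al-\al\|_{\*K+\lambda\*I}\le\eps\|\al\|_{\*K+\lambda\*I}.
\]
In particular, $\*y-\lambda\tilde\al$ is within $\eps\|\*y\|$ of the vector $\*K\al$ of fitted values.
\end{theorem}
\begin{proof}
Let $W\ge1$ be an $\Ot(1)$ bound on $\|\sum_s\*S_s^T\*S_s\|$. Given $\mu\in[\lambda,n]$, apply Theorem \ref{thm:factor} to every $\*K^{(s)}$, with accuracy $\eps/20$ and level $\mu/W$. If $c$ in Lemma \ref{lem:boxes} is large enough, then $\sum_s\*S_s^T\tilde{\*K}^{(s)}\*S_s\approx_{\eps/10,\mu}\*K$. Since $n_s\le2n$ and $\sum_sn_s=\Ot(n)$, adding the running times shows that $\*K$ has $(\eps/10,\lambda)$-cost $\Ot(d^6n^{1.626}/(\lambda\eps^2))$. Apply Lemma \ref{lem:solve} with $\rho=\lambda$. The last claim follows from $\*K\al=\*y-\lambda\al$ and \eqref{eq:fit}.
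\end{proof}

A different balance between the two widths gives a purely additive approximation.

\begin{corollary}\label{cor:add}
For the same matrices and any $\*v\in\R^n$, w.h.p.\ we can compute $\*K\*v$ with error at most $\eps\|\*v\|$ in time $O(n^{1.88}d^{O(1)}/\eps^2)$.
\end{corollary}
\begin{proof}
First let $\*K$ be a product kernel. Use Lemma \ref{lem:peel} with $R=\lceil n^{2/3}\rceil$. The masks have norm at most $\tau=Cn^{1/3}\log n$, and by \eqref{eq:schur} so do the terms $[\*A^{(j)}]\circ\*B^{(j)}$. Sketch each $\*B^{(j)}$ at level $\tau$ and accuracy $\eps/(2q\tau)$. This needs width $\Ot(q^4n^{2/3}/\eps^2)$ and changes each term by at most $\eps/q$ in norm. By Theorem \ref{thm:mm}, $\MM(n^{2/3},n,n^{2/3})=O(n^{1.875})$. So the construction and one multiplication take time $\Ot(\poly(q,b)\,n^{1.875}/\eps^2)$. For the three kernels, apply this with error $\eps/(2W)$ to each $\*K^{(s)}$ of Lemma \ref{lem:boxes}.
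\end{proof}

\section{Conclusion}
We showed that the regression performed by an infinitely wide ReLU network can be computed in time subquadratic in the number of input points, although its kernel matrix has full numerical rank. The same holds for Gaussian and Laplace kernel ridge regression on arbitrary data. In each case the $n$ features that are needed can be arranged as products of two families of about $\sqrt n$ features.

Our bounds count real arithmetic operations, rely on fast matrix multiplication, and contain polynomial factors that we did not optimize. They are not claims about practical speed. If the matrix multiplication exponent is $2$, then the exponent $1.63$ becomes $1.5+o(1)$, which matches the size of our representation. Whether one can go below $n^{1.5}$ remains open.

\end{document}
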